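# Simplest DFA Conjectures by Elimination: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Avellaneda and Petrenko infer a Deterministic Finite Automaton (DFA) from positive examples by bounding its number of states and asking for an inclusion-minimal language. Their main theorem states that an incremental SAT-based algorithm finds such a DFA.

We prove this theorem without following a descending chain of languages and without minimizing any quantity. When two consistent automata disagree on a string, declare that string negative. In the end one language survives. It is minimal, because a smaller one would have survived too. The argument covers every run of the original algorithm, as well as runs that never test an inclusion, and it gives the theorem on characteristic samples at the same time. We also include a proof of identification in the limit.

**Keywords:** Grammatical Inference, Positive Examples, DFA, Language Minimality, SAT Solving, Identification in the Limit.

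## 1. Introduction

Positive examples alone do not suffice to identify the regular languages in the limit (Gold, 1967). Avellaneda and Petrenko (2019), cited below as AP, therefore fix a bound $n$ on the number of states. They look for a *simplest $n$-conjecture*, a DFA within this bound that accepts the examples and whose language is minimal for inclusion. That one exists is immediate from finiteness. The content of their main theorem (AP, Theorem 4) is that one is found by an incremental algorithm which invents negative examples and never withdraws them.

We know of three correctness proofs for this inference problem.

- AP distinguish four cases and rely on the fact that the current language only decreases. A second argument shows that the final sample determines the output (AP, Theorem 6).
- Roy et al. (2023) change the algorithm so that the solver returns a strictly smaller language at each step. Their outer argument is short, but it rests on an encoding of strict inclusion, justified by a bound on the length of witnesses and three inductive claims.
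- Bordais and Neider (2025) minimize the number of accepted strings of length at most $2n-2$. They need the separation bound for inequivalent DFAs and a counting procedure. In return, they make only polynomially many SAT calls.

All three drive the hypothesis downward in some order. We show that this is unnecessary. It is enough to eliminate candidates by negative examples, in any manner, until one language remains. Minimality is then a one-line consequence of uniqueness, so the two arguments of AP become one and the descending chain disappears.

Separating consistent hypotheses until one remains is a familiar idea, used for version spaces (Mitchell, 1982), in program synthesis (Jha et al., 2010) and in active inference of state machines (Petrenko et al., 2017). There an oracle labels the separating example, whereas here the label is always negative. Our termination argument and our treatment of excluded solutions are adapted from the proofs of Theorems 4 and 6 of AP. What we add is that uniqueness needs no ordering of the hypotheses and that it implies minimality.

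After the definitions in Section 2, we prove the main theorem in Section 3. Section 4 derives identification in the limit (AP, Theorems 9 and 10 and Corollary 11). That section uses the classical argument for finite classes, which we do not claim to improve. No result of AP is used in any proof.

## 2. Definitions

We work in the setting of AP. The alphabet $\Sigma$ is finite, transition functions are partial, and all states are accepting, so languages are prefix closed. We write $L(\mathcal A)$ for the language of a DFA $\mathcal A$ and $|\mathcal A|$ for its number of states. The one-state DFA for $\Sigma^*$ is $\mathcal A_{Chaos}$.

A DFA is *minimal* if no DFA with fewer states has the same language. We use one textbook fact: every DFA $\mathcal A$ has an equivalent minimal DFA $\min(\mathcal A)$, which is computable and unique up to isomorphism (Hopcroft and Ullman, 1979; delete the rejecting sink to obtain the partial version).

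Fix $n\ge 1$. Let $\mathcal D_n$ be the finite set of DFAs with states $1,\dots,n$ and initial state $1$. Renaming states and adding unreachable ones, we regard every DFA with at most $n$ states as a member of $\mathcal D_n$.

A *sample* is a pair $(S_+,S_-)$ of finite sets of strings. A DFA is *consistent* with it if it accepts every string of $S_+$ and none of $S_-$.

**Definition 1** *An $n$-conjecture for $S_+$ is a DFA with at most $n$ states that accepts every string of $S_+$. It is a simplest $n$-conjecture if it is a minimal DFA and no $n$-conjecture for $S_+$ has a language strictly included in its own.*

## 3. Inference by Elimination

Section 3.1 contains the algorithm and the whole correctness argument. Like the proof of AP, it refers to constraints by their meaning. Section 3.2 supplies clauses with that meaning.

### 3.1. Inference algorithm

The algorithm maintains a set $C$ of constraints on a DFA of $\mathcal D_n$. They are of three kinds:

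- $\mathrm{accept}(w)$: the DFA accepts $w$;
- $\mathrm{reject}(w)$: the DFA does not accept $w$;
- $\mathrm{exclude}(\mathcal B)$: a constraint violated by $\mathcal B$, and only by DFAs with language $L(\mathcal B)$.

**Algorithm 1:** Inference by elimination

**Input:** Positive examples $S_+$ and an integer $n\ge1$
**Output:** A DFA and negative examples $S_-$

```
1  C ← ∅;  S− ← ∅;  A ← A_Chaos
2  while C has a solution B do
3      if B rejects some w ∈ S+ then add accept(w) to C
4      else
5          if some string w is accepted by exactly one of A, B then
6              add w to S− and reject(w) to C
7              A ← the one of A, B that rejects w
8          if L(B) = L(A) then add exclude(B) to C
9  return min(A), S−
```

The choices of $\mathcal B$ and $w$ are arbitrary, and line 8 uses the updated $\mathcal A$.

The algorithm of AP is the special case in which shortest strings are chosen and line 5 takes $w$ in $L(\mathcal B)\setminus L(\mathcal A)$ whenever possible. With this rule, a pass of the loop performs exactly the four cases listed in their Section 3.1:

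| Case | Effect of the pass |
|---|---|
| $S_+\not\subseteq L(\mathcal B)$ | Require a missing positive example. |
| Otherwise, $L(\mathcal B)\not\subseteq L(\mathcal A)$ | Declare a string of $L(\mathcal B)\setminus L(\mathcal A)$ negative. |
| Otherwise, $L(\mathcal B)\subsetneq L(\mathcal A)$ | Declare a string of $L(\mathcal A)\setminus L(\mathcal B)$ negative, adopt $\mathcal B$ and exclude it. |
| Otherwise, $L(\mathcal B)=L(\mathcal A)$ | Exclude $\mathcal B$. |

The next theorem therefore contains Theorem 4 of AP.

**Theorem 2** *Every run of Algorithm 1 terminates and returns a simplest $n$-conjecture for $S_+$. Moreover, the output is consistent with $(S_+,S_-)$, and every consistent DFA with at most $n$ states has the same language as the output.*

**Proof** Each pass adds a constraint that its own $\mathcal B$ violates: $\mathrm{accept}(w)$ in line 3, $\mathrm{reject}(w)$ if $\mathcal B$ accepts the string of line 5, and $\mathrm{exclude}(\mathcal B)$ otherwise. As $\mathcal D_n$ is finite, the loop ends.

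The DFA $\mathcal A$ is always consistent with the current sample. This holds initially, and line 7 selects, of two DFAs consistent so far, the one that rejects the new negative example.

Let $\mathcal B\in\mathcal D_n$ be consistent with the final sample. It meets all accept and reject constraints, so it was excluded, and at that moment $L(\mathcal B)=L(\mathcal A)$. That $\mathcal A$ was never replaced, because a replaced DFA accepts a negative example and $\mathcal B$ accepts none. Hence $L(\mathcal B)=L(\mathcal A)$ at the end.

Finally, an $n$-conjecture whose language is included in $L(\mathcal A)$ accepts no string of $S_-$. It is thus consistent, and its language equals $L(\mathcal A)$. So $\min(\mathcal A)$ is a simplest $n$-conjecture. ■

Theorem 6 of AP needs no further analysis of the loop.

**Corollary 3** *Let $(\mathcal M,S_-)$ be the output of Algorithm 1. Then $(S_+,S_-)$ is a characteristic sample for $\mathcal M$: up to isomorphism, $\mathcal M$ is the only consistent DFA with at most $|\mathcal M|$ states.*

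**Proof** By Theorem 2, such a DFA has language $L(\mathcal M)$. It is then minimal, hence isomorphic to $\mathcal M$. ■

**Remark** An exclusion clause that mentions only the transitions present in $\mathcal B$ also removes the DFAs obtained by adding transitions. Clause (5) of AP can be read in this way. The first assertion of Theorem 2 remains true if $\mathrm{exclude}(\mathcal B)$ may remove any DFAs whose language contains $L(\mathcal B)$. Indeed, the third paragraph of the proof holds word for word with $L(\mathcal B)\supseteq L(\mathcal A)$ in place of both equalities, and this is all that the last paragraph needs.

**Example 1** *The current language need not decrease. Take $\Sigma=\{a,b\}$, $S_+=\{aaa,bbb\}$ and $n=2$. One possible run is the following.*

| Pass | $L(\mathcal B)$ | New negative example | $L(\mathcal A)$ afterwards |
|---|---|---|---|
| 1 | $a^*b^*$ | $aba$ | $a^*b^*$ |
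| 2 | $b^*a^*$ | $ab$ | $b^*a^*$ |
| 3 | $(b+aa)^*(\epsilon+a)$ | $aab$ | $b^*a^*$ |

*Pass 2 moves to an incomparable language. After pass 3, a consistent DFA accepts $a$ and $b$ but not $ab$, so it has $1\xrightarrow{a}2$ and no $b$-transition from state $2$. Accepting $bb$ forces $1\xrightarrow{b}1$. Accepting $aa$ but not $aab$ forces $2\xrightarrow{a}2$. Only $b^*a^*$ survives, so its DFA is a simplest $2$-conjecture.*

### 3.2. Clauses for the three constraints

For completeness we give a standard encoding, in the style of Heule and Verwer (2010) and Roy et al. (2023), rather than the partition encoding of AP.

Represent undefined transitions by a sink $0$. Take variables $d_{p,a,q}$ for $0\le p,q\le n$ and $a\in\Sigma$. Require that exactly one $d_{p,a,q}$ is true for each pair $(p,a)$, and that every $d_{0,a,0}$ is true. These assignments correspond bijectively to $\mathcal D_n$.

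Add the clause $x_{\epsilon,1}$. For every prefix $ua$ of a string occurring in a constraint, and all $p,q$, add

$$x_{u,p}\wedge d_{p,a,q}\Rightarrow x_{ua,q}. \tag{1}$$

The constraints are then

$$\mathrm{accept}(w):\ \neg x_{w,0},\qquad \mathrm{reject}(w):\ \bigwedge_{q=1}^{n}\neg x_{w,q},\qquad \mathrm{exclude}(\mathcal B):\ \bigvee_{d\text{ true for }\mathcal B}\neg d.$$

By induction on $u$, formula (1) makes $x_{u,q}$ true whenever $u$ leads to $q$. So a satisfying assignment describes a DFA that meets the constraints. Conversely, such a DFA gives a satisfying assignment by making $x_{u,q}$ true exactly when $u$ leads to $q$.

## 4. Characteristic Positive Examples

We now turn to convergence. The condition used here is that of Angluin's (1982) characteristic samples, applied to a finite class.

Fix a target DFA $\mathcal T$ with at most $n$ states. Call a DFA *deficient* if it rejects some string of $L(\mathcal T)$.

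**Definition 4** *A finite set $S_+\subseteq L(\mathcal T)$ is characteristic if $\min(\mathcal T)$ is, up to isomorphism, the only simplest $n$-conjecture for $S_+$.*

AP consider the case where $\mathcal T$ is minimal and $n=|\mathcal T|$.

**Lemma 5** *Let $S_+\subseteq L(\mathcal T)$ be finite. If no $n$-conjecture for $S_+$ is deficient, then $S_+$ is characteristic. Otherwise some simplest $n$-conjecture is deficient, and $S_+$ is not characteristic.*

**Proof** In the first case $L(\mathcal T)$ is the least language of an $n$-conjecture, hence the only inclusion-minimal one. In the second, choose a deficient $n$-conjecture $\mathcal B$ whose language is inclusion-minimal among the deficient ones. An $n$-conjecture with a smaller language would also be deficient, so $\min(\mathcal B)$ is a simplest $n$-conjecture. ■

Algorithm 3 of AP starts from $S_+=\emptyset$. While $S_+$ is not characteristic, it chooses a deficient simplest $n$-conjecture and adds to $S_+$ a string of $L(\mathcal T)$ that this conjecture rejects. These steps are effective, since $\mathcal D_n$ is finite and inclusion of regular languages is decidable.

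**Theorem 6** *This procedure returns a characteristic set. Every finite subset of $L(\mathcal T)$ that contains a characteristic set is characteristic.*

**Proof** Enlarging $S_+$ creates no new $n$-conjecture, so the second assertion follows from Lemma 5. The lemma also shows that each step of the procedure is possible. Each step removes at least one of finitely many $n$-conjectures, so the procedure ends. ■

**Corollary 7** *On any enumeration of $L(\mathcal T)$, a learner that outputs a simplest $n$-conjecture for the strings seen so far outputs $\min(\mathcal T)$, up to isomorphism, from some point on. In particular, Algorithm 1, with output states numbered canonically, identifies in the limit the prefix-closed languages of DFAs with at most $n$ states.*

**Proof** From some point on, the strings seen include a characteristic set, and Theorem 6 applies. Algorithm 1 is such a learner by Theorem 2. ■

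## 5. Conclusions

The algorithm of Avellaneda and Petrenko is correct for one reason: negative examples that spare a language also spare its sublanguages, so a sole survivor is minimal. The inclusion tests, the descending chain and the choice of shortest strings play no part in the proof.

The argument uses no structure of automata. It gives an inclusion-minimal language for any finite class of hypotheses in which membership and equivalence are decidable, including DFAs with non-accepting states. It does not give a polynomial bound on the number of solver calls, as the method of Bordais and Neider (2025) does. Whether the free choice of $w$ in line 5 can be used to obtain such a bound is a question we leave open.

## References

Dana Angluin. Inference of reversible languages. *Journal of the ACM*, 29(3):741–765, 1982.

Florent Avellaneda and Alexandre Petrenko. Inferring DFA without negative examples. In *International Conference on Grammatical Inference*, PMLR 93, pages 17–29, 2019.

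Benjamin Bordais and Daniel Neider. Learning DFAs from positive examples only via word counting. arXiv:2511.08431, 2025.

E. Mark Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.

Marijn J. H. Heule and Sicco Verwer. Exact DFA identification using SAT solvers. In *International Colloquium on Grammatical Inference*, pages 66–79. Springer, 2010.

John E. Hopcroft and Jeffrey D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.

Susmit Jha, Sumit Gulwani, Sanjit A. Seshia, and Ashish Tiwari. Oracle-guided component-based program synthesis. In *International Conference on Software Engineering*, pages 215–224. ACM, 2010.

Tom M. Mitchell. Generalization as search. *Artificial Intelligence*, 18(2):203–226, 1982.

Alexandre Petrenko, Florent Avellaneda, Roland Groz, and Catherine Oriat. From passive to active FSM inference via checking sequence construction. In *Testing Software and Systems*, LNCS 10533. Springer, 2017.

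Rajarshi Roy, Jean-Raphaël Gaglione, Nasim Baharisangari, Daniel Neider, Zhe Xu, and Ufuk Topcu. Learning interpretable temporal properties from positive examples only. In *AAAI Conference on Artificial Intelligence*, 2023. arXiv:2209.02650.
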